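\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\ID}{\mathbb D}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\wt}[1]{\langle #1\rangle}

\begin{document}
\title[Phase retrieval with a coarse random phase plate]{Phase Retrieval with a Coarse Random Phase Plate and a Bertini Theorem for Entire Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fannjiang's uniqueness theorems for random illumination concern pixel arrays and use one random variable per pixel. We show that finitely many random phases can determine an object at all scales. The object is a fixed, compactly supported, integrable function on $\IR^d$, $d\ge2$. The mask is a randomly shifted grid of cells carrying independent, absolutely continuous random phases. The object must extend over several cells and contain a grid vertex. For $d=2$ it suffices that it be nonzero almost everywhere on some axis-parallel square more than four cells wide. Then, with probability one, the Fourier--Laplace transform of the masked object is irreducible. One noiseless diffraction pattern determines such an object, up to a global phase, within the class of real objects, or of complex objects continuous inside their support. Two patterns do so without any constraint.

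The main tool is a Bertini theorem. If $F_0,\dots,F_m$ are coprime entire functions of finite order on $\IC^d$, $d\ge 2$, and some nonzero entire function decays rapidly relative to $\max_{j\ge1}|F_j|$, then $F_0+\sum t_jF_j$ is irreducible for almost every $t$, also when the $t_j$ are confined to circles or lines.
\end{abstract}
\maketitle

\section{Introduction}

Phase retrieval allows one to image an object at a resolution beyond that of the available optics. Its first mathematical question is whether the diffraction pattern determines the object.

For finite arrays in dimension $d\ge2$, almost every object is determined up to a global phase, a shift and a conjugate inversion \cite{BS,Hay}. Fannjiang \cite{Fan} transferred the randomness from the object to the illumination. He obtained irreducibility for every given array with non-collinear support, and then removed the shift and the twin image. Random masks have since led to efficient recovery from several patterns \cite{CLS,HL}.

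In these results the mask is drawn afresh at each pixel. It must therefore be made and calibrated at the very resolution one hopes to reach. Experiments suggest that this is unnecessary. Fannjiang and Liao \cite{FL} recovered nonnegative images of a few hundred pixels a side from one mask that is constant on $40\times40$ blocks, and they pointed out that no uniqueness theorem covers this case. Hu et al.\ \cite{Hu} recovered complex objects from one coded pattern with the help of an image prior.

We take the question to its limit: the mask has finitely many cells over the object, and the object has no pixels at all. An \emph{object} is a compactly supported $f\in L^1(\IR^d)$, $d\ge2$. Its transform
\[
\hat f(z)=\int f(x)e^{-ix\cdot z}\,dx,\qquad z\in\IC^d,
\]
is an entire function of exponential type. The \emph{pattern} of $f$ under a known illumination $\lambda$ is $|\widehat{\lambda f}|$ on a nonempty open subset of $\IR^d$. The choice of subset is immaterial, by analyticity.

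Ambiguity in the continuum comes from factorization of the transform \cite{BN,Ros,GKR}; see \cite{NX} for recent examples. Uniqueness can be forced by three or more specially designed masks \cite{JR}. With a single mask one has to prove that a transcendental function is irreducible. Rubel, Squires and Taylor \cite{RST} did so for sums of functions of separate variables. Demailly \cite{Dem} constructed irreducible hypersurfaces with prescribed singular locus and controlled growth, and applied them to the convolution algebra of compactly supported distributions. Here, however, the object is given and arbitrary, and only finitely many parameters can be varied.

The argument of \cite{Fan} rests on the fact that reducible polynomials form an algebraic set, and this has no counterpart for entire functions. Their zero sets are not compact, so a path joining two zeros may recede to infinity as the parameters move. Even B\'ezout's bound fails \cite{CS}. We know of no earlier irreducibility theorem for arbitrary continuum objects under a mask with finitely many parameters.

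Our basic tool is a Bertini theorem for entire functions of finite order (Theorem \ref{bertini}). Its main hypothesis is a decay condition, which holds once a few random cells surround enough of the object (Theorem \ref{pieces}). We deduce almost sure irreducibility for almost every \emph{admissible} position of the grid (Theorem \ref{plate}). Admissibility means that the object spreads over several cells and contains a vertex of the grid.

For such positions, one pattern determines the object up to a global phase under a constraint on its phases, such as being real (Theorem \ref{phase}). Positivity gives absolute uniqueness (Corollary \ref{pos}). One pattern also suffices for complex objects that are continuous inside their support, when the vertex is interior to the support (Theorem \ref{cont}). A sector constraint gives uniqueness with an explicit probability (Theorem \ref{sector}). With two independent plates no constraint is needed (Theorem \ref{two}). Only Theorem \ref{sector} uses a known bound on the support. All results are for exact data.

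Section \ref{s2} recalls the sources of ambiguity. Section \ref{s3} treats irreducibility and Section \ref{s4} uniqueness. Section \ref{s5} gives examples and Section \ref{s6} concludes. Theorem \ref{bertini} is proved in the Appendix.

\section{Sources of ambiguity}\label{s2}

An entire function $F\not\equiv0$ is \emph{irreducible} if, whenever $F=GH$ with $G,H$ entire, one factor has no zeros. Every divisor on $\IC^d$ is principal, so this means that the divisor of $F$ is empty or is one irreducible hypersurface of multiplicity one. Entire functions are \emph{coprime} if there is no hypersurface on which they all vanish. We use the basic theory of analytic sets freely \cite{Chi}.

The next statement is classical \cite{BN,Ros}.

\begin{proposition}\label{amb}
Let $u,v$ be objects with $|\hat u|=|\hat v|$ on a nonempty open subset of $\IR^d$. If $\hat u$ is irreducible, then for some $\theta\in\IR$ and $h\in\IR^d$,
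\[
v=e^{i\theta}u(\cdot+h)\qquad\text{or}\qquad v=e^{i\theta}\,\overline{u(h-\cdot)}.
\]
\end{proposition}

\begin{proof}
Put $F=\hat u$, $G=\hat v$ and $F^*(z)=\overline{F(\bar z)}$. Then $GG^*=FF^*$ on $\IC^d$. Comparing divisors shows that $G=e^pF$ or $G=e^pF^*$ with $p$ entire. By Hadamard's theorem, $p$ is affine on each complex line through a point where $G\ne0$, so $p$ is affine. It is purely imaginary on $\IR^d$, which gives the claim.
\end{proof}

Suppose that $|\lambda|=1$ and that $\widehat{\lambda f}$ is irreducible. Then every object $g$ with the pattern of $f$ satisfies, almost everywhere, one of
\begin{align}
g(x-h)&=e^{i\theta}f(x)\,\frac{\lambda(x)}{\lambda(x-h)},\tag{S}\\
g(h-x)&=e^{i\theta}\,\overline{f(x)}\,\frac{1}{\lambda(x)\lambda(h-x)}.\tag{T}
\end{align}
These are the shift and the twin. We shall first prove irreducibility and then exclude everything except (S) with $h=0$.

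\section{Irreducibility}\label{s3}

Write $\wt z=1+|z|$. Let each of $\Gamma_1,\dots,\Gamma_m$ be a circle or a line in $\IC$, and give $\Gamma=\prod_j\Gamma_j$ the product of the arclength measures.

\begin{theorem}\label{bertini}
Let $d\ge2$ and let $F_0,\dots,F_m$ be coprime entire functions of finite order on $\IC^d$. Suppose there is an entire function $\Phi\not\equiv0$ such that, for every $N$,
\begin{equation}\label{big}
|\Phi(z)|\le C_N\wt z^{-N}\max_{1\le j\le m}|F_j(z)|,\qquad z\in\IC^d.
\end{equation}
Then $F_t=F_0+t_1F_1+\dots+t_mF_m$ is irreducible for almost every $t\in\Gamma$.
\end{theorem}

The proof is given in the Appendix.

\begin{remark}
Some hypothesis is needed: if $F_j=P^j$ for a nonconstant polynomial $P$ and $m\ge2$, then almost every $F_t$ is reducible. Condition \eqref{big} is modelled on bigness of a line bundle, and the theorem on Ramanujam's connectedness theorem \cite{Ram}.
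\end{remark}

\begin{remark}
The reducible functions are the image, under multiplication, of the Borel set of pairs of entire functions that both have zeros. They thus form a universally measurable set, and Fubini's theorem applies to it. In particular the conclusion holds for almost every $t\in\IC^m$.
\end{remark}

For Fourier transforms, \eqref{big} can be read off from the supports.

\begin{definition}
Points $c_1,\dots,c_m\in\IR^d$ are \emph{$\delta$-spread} if the interior of their convex hull contains a closed axis-parallel cube of side $(m-1)\delta$.
\end{definition}

\begin{theorem}\label{pieces}
Let $d\ge2$, $\delta\ge0$, and let $u_0,\dots,u_m$ be compactly supported distributions on $\IR^d$ with coprime transforms. Suppose that for $j\ge1$ the distribution $u_j$ is nonzero and supported in $c_j+[-\delta/2,\delta/2]^d$, where $c_1,\dots,c_m$ are $\delta$-spread. Then the transform of $u_0+\sum t_ju_j$ is irreducible for almost every $t\in\Gamma$.
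\end{theorem}

\begin{proof}
Let $x_0$ be the centre of the cube in the definition. For some $\ep>0$,
\begin{equation}\label{supp}
x_0\cdot y+\tfrac12(m-1)\delta\|y\|_1+\ep|y|\le\max_k c_k\cdot y,\qquad y\in\IR^d.
\end{equation}
Take a smooth $b\not\equiv0$ supported within $\ep$ of $x_0-\sum_jc_j$, and set $\Phi=\hat b\,\hat u_1\cdots\hat u_m$. Given $z$, let $y=\operatorname{Im}z$ and let $k$ attain the maximum in \eqref{supp}. Estimate every factor except $\hat u_k$ by the Paley--Wiener--Schwartz inequality \cite[Theorem 7.3.1]{Hor}. This gives
\[
|\Phi(z)|\le C_N\wt z^{-N}|\hat u_k(z)|\exp\Big((x_0-c_k)\cdot y+\tfrac12(m-1)\delta\|y\|_1+\ep|y|\Big).
\]
The exponent is at most zero, so Theorem \ref{bertini} applies.
\end{proof}

The case $\delta=0$ includes the irreducibility theorem of \cite{Fan} for arrays of full rank under phase, real or complex masks.

We now describe the \emph{random phase plate}. Fix a cell size $\delta>0$ and an offset $s\in[0,\delta)^d$. The cells are $C_n=s+\delta(n+[0,1)^d)$, $n\in\IZ^d$, and the vertices are the points of $s+\delta\IZ^d$. Set $\lambda=\lambda_n$ on $C_n$, where the $\lambda_n$ are independent and have densities on the unit circle. The densities may be concentrated on arbitrarily short arcs.

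\begin{definition}
Let $f$ be an object and $E=\{f\ne0\}$. The offset $s$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] among the cells that meet $E$ in positive measure, there are some whose centres are $\delta$-spread;
\item[(A2)] some vertex lies in $E$.
\end{itemize}
\end{definition}

Changing $f$ on a null set affects only a null set of offsets.

\begin{remark}\label{adm}
For $d=2$, the centres of the four corner cells of a $5\times5$ block are $\delta$-spread. So almost every offset is admissible if $f\ne0$ almost everywhere on an axis-parallel square of side greater than $4\delta$. In general a cube of side greater than $(d^2+1)\delta$ suffices: use a right simplex with legs $(d^2+1)\delta$. For an arbitrary object $f\neq0$, the same simplex placed near a density point of $E$ shows that the proportion of admissible offsets tends to one as $\delta\to0$.
\end{remark}

\begin{theorem}\label{plate}
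Let $f$ be an object on $\IR^d$, $d\ge2$, and let $\delta>0$. For almost every admissible offset, $\widehat{\lambda f}$ is irreducible with probability one.
\end{theorem}

\begin{proof}
Let $f_n$ be the restriction of $f$ to $C_n$. We first show that the family $\{\hat f_n\}$ is coprime.

Fix $z\in\IC^d$, and let $T_0(v)$ be the integral of $f(x)e^{-ix\cdot z}$ over the orthant $\{x_i<v_i,\ 1\le i\le d\}$. Define $T_k(v)$ by setting $x_i=v_i$ for $i\le k$ and integrating only in the other variables. On almost every line in the $k$-th coordinate direction, $T_{k-1}$ is absolutely continuous with derivative $T_k$. Hence $T_k=0$ almost everywhere on $\{T_{k-1}=0\}$. Since $T_d(v)=f(v)e^{-iv\cdot z}$, we have $T_0\ne0$ almost everywhere on $E$.

Choose one point $z$ on each of the countably many irreducible components of $\{\hat f=0\}$. These points do not depend on $s$. By (A2), for almost every admissible $s$ there is a vertex $v$ with $T_0(v)\ne0$ for all the chosen points. Suppose all $\hat f_n$ vanished on an irreducible hypersurface. It would be a component of $\{\hat f=0\}$. At its chosen point $T_0(v)$ would vanish, being a sum of some of the $\hat f_n(z)$. This contradiction proves coprimality.

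Let $u_1,\dots,u_m$ be the pieces $f_n$ on the cells given by (A1), and let $u_0=\sum\lambda_nf_n$ over the other cells. There are at most countably many irreducible hypersurfaces on which $\hat u_1,\dots,\hat u_m$ all vanish. Each contains a point at which one of the other $\hat f_n$ is nonzero, and there $\hat u_0\ne0$ almost surely. Thus $\hat u_0,\dots,\hat u_m$ are almost surely coprime. Now condition on $u_0$ and apply Theorem \ref{pieces}.
\end{proof}

\section{Uniqueness}\label{s4}

Throughout this section $d\geq 2$, and $f$ and $\delta$ are fixed. We discard a null set of admissible offsets so that Theorem \ref{plate} applies and every vertex is a Lebesgue point of $f$. In the proofs we take coordinates in which $\delta=1$ and $s=0$. The exceptional events below do not depend on the competing object $g$.

Let $v\in E$ be a vertex. For $e\in\{0,1\}^d$, let $U_e$ be the part of the open cell with index $j=v-e$ that lies within distance $r$ of $v$. Each $U_e$ meets $E$ in positive measure. Given $h$, put $n_i(e)=\lceil h_i\rceil$ if $e_i=0$, and $n_i(e)=\lfloor h_i\rfloor$ if $e_i=1$. For small $r$, the last factor in (S) or (T) is constant on $U_e$. It equals the Laurent monomial
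\begin{equation}\label{mon}
M_e(\lambda)=\frac{\lambda_j}{\lambda_{j-n(e)}}\ \text{ in (S)},\qquad
M_e(\lambda)=\frac{1}{\lambda_j\lambda_{n(e)-\one-j}}\ \text{ in (T)},
\end{equation}
where $\one=(1,\dots,1)$.

\begin{lemma}\label{formal}
The $2^d$ monomials $M_e$ are all identical only in case \textup{(S)} with $h=0$.
\end{lemma}

\begin{proof}
In (S) with $h\ne0$, we have $n(e)\ne0$ for $e=0$ or $e=\one$. That monomial has numerator $\lambda_{v-e}$, and no other one does. In (T), the monomial $M_e$ involves $\lambda_{v-e}$ and at most one more variable. A common value would have to involve $2^d\ge4$ variables.
\end{proof}

There are only countably many monomials, although there are uncountably many $h$. So for any nonrandom countable set $\Theta\subset\IC$, almost surely
\begin{equation}\label{gen}
\text{no nonconstant Laurent monomial in the $\lambda_n$ has its value in $\Theta$.}
\end{equation}

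\subsection{Phase constraint}

\begin{theorem}\label{phase}
Suppose the nonzero values of $f$ have phases in a given countable set. For almost every admissible offset, with probability one, every object that obeys the same constraint and has the same pattern equals $f$ up to a global phase.
\end{theorem}

\begin{proof}
Apply (S) or (T) on $U_e\cap E$. It shows that each $e^{i\theta}M_e(\lambda)$ lies in a nonrandom countable set. The same is then true of the ratios $M_e(\lambda)/M_{e'}(\lambda)$. By \eqref{gen} the monomials are identical, and Lemma \ref{formal} gives $g=e^{i\theta}f$.
\end{proof}

\begin{corollary}\label{pos}
For almost every admissible offset, with probability one, a real object is determined among real objects up to sign. A nonnegative object is determined exactly among nonnegative objects.
\end{corollary}

\subsection{Continuity constraint}

A coarse plate allows a constraint that has no meaning for pixel arrays. The false solutions inherit the jumps of the plate, so it is enough to know that the object has none.

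\begin{theorem}\label{cont}
Let $f$ be complex-valued and continuous in the interior of its support. Consider admissible offsets for which some vertex in $E$ is interior to the support. For almost every such offset, with probability one, every object that is continuous in the interior of its own support and has the same pattern equals $f$ up to a global phase.
\end{theorem}

Under the cube condition of Remark \ref{adm}, almost every offset qualifies.

\begin{proof}
Let $v$ be such a vertex. In (S), $|g|$ is a translate of $|f|$, so $g$ is continuous at $v-h$. Averaging (S) over $U_e$ and letting $r\to0$ gives $g(v-h)=e^{i\theta}f(v)M_e(\lambda)$ for every $e$. In (T) we get $g(h-v)=e^{i\theta}\overline{f(v)}M_e(\lambda)$ in the same way. As $f(v)\ne0$, the numbers $M_e(\lambda)$ coincide. Now use \eqref{gen} and Lemma \ref{formal}.
\end{proof}

\subsection{Sector constraint}

\begin{theorem}\label{sector}
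Let the $\lambda_n$ be uniformly distributed. Suppose $f$ is known to vanish outside $K$ given cells and to take values in a given closed sector of opening $2\pi p$, where $0<p<1$. Let $J$ be the number of vertices in $E$. For almost every admissible offset, with probability at least $1-3KJp^{J/2-1}$, the pattern determines $f$ up to a global phase among the objects obeying these constraints.
\end{theorem}

\begin{proof}
In (S) with $h\ne0$, take $e\in\{0,\one\}$ with $n=n(e)\ne0$. In (T), take $e=0$ and $n=n(0)$. In each of these three cases $n$ has at most $K$ possible values, because $g$ does not vanish on the second cell appearing in \eqref{mon}.

Fix a case and a value of $n$, and let $v$ run over the $J$ vertices. In (S) the resulting monomials are independent and uniform: when they are ordered by $j\cdot n$, each contains a new variable. In (T) they are independent and uniform if we keep one index from each orbit of $j\mapsto n-\one-j$. Either way we have $k=\lceil J/2\rceil$ independent uniform variables.

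Averaging over $U_e$ near each vertex shows that the numbers $f(v)M_e(\lambda)$, or $\overline{f(v)}M_e(\lambda)$, lie in one rotated copy of the sector. (The distance from $g$ to the sector is zero, and $v$ is a Lebesgue point of $f$.) The probability that $k$ independent uniform points lie in some arc of length $2\pi p$ is at most $kp^{k-1}$. A union bound completes the proof.
\end{proof}

\subsection{Complex objects without constraint}

\begin{theorem}\label{two}
Let $\lambda,\mu$ be independent random phase plates on the same grid. For almost every admissible offset, with probability one, the two patterns determine $f$ up to a global phase among all objects.
\end{theorem}

\begin{proof}
A solution $g$ satisfies (S) or (T) for $\lambda$ with some $h_1$, and for $\mu$ with some $h_2$. We use \eqref{gen} for monomials in both families of variables.

Suppose the two types agree. Comparing centroids of $|g|$ gives $h_1=h_2$. Then $M_e(\lambda)/M_e(\mu)$ does not depend on $e$, and Lemma \ref{formal} gives $g=e^{i\theta}f$.

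Otherwise we may assume (S) for $\lambda$ and (T) for $\mu$. With $c=h_1+h_2$ we get $|f(x)|=|f(c-x)|$. So $c$ is twice the centroid of $|f|$ and is not random. Moreover, almost everywhere on $E$,
\[
\frac{f(x)}{\overline{f(c-x)}}=e^{i\theta}\,\frac{\lambda(x-h_1)}{\lambda(x)}\cdot\frac1{\mu(c-x)\mu(x-h_1)}
\]
for some $\theta$. The left side is a nonrandom function, and it takes only countably many values on sets of positive measure. For small $r$, the right side is $e^{i\theta}$ times a monomial on each $U_e$. By \eqref{gen} these monomials are identical, hence so are their $\lambda$-parts. Lemma \ref{formal} gives $h_1=0$, and $g$ equals $f$ up to a global phase.
\end{proof}

\section{Examples}\label{s5}

Two examples show that some relation between object and plate is unavoidable.

Let $d=2$ and $f(x)=a(x_1)(b_1*b_2)(x_2)$. Here all factors are nonnegative, and $b_1,b_2$ are supported in a short interval about $0$, with $b_2$ not even. Let $g$ be obtained by replacing $b_2$ with $b_2(-\cdot)$. If $f$ and $g$ lie in one row of cells, they have the same pattern for every $\lambda$, however many cells they meet. So the object must cross the grid in both directions.

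Next let $f=\sum_kb(\cdot-x_k)$ and $g=\sum_kb(x_k-\cdot)$ be finite sums, where $b\ge0$ is not even and each term is supported inside a single cell. Again the patterns agree for every $\lambda$. Here (A1) may well hold, on an open set of offsets. So (A2) cannot be omitted.

On the other hand, let $f$ be any real integrable function that is nonzero almost everywhere on an axis-parallel square of side $5\delta$ and zero outside it. It meets at most $36$ cells. By Corollary \ref{pos}, one pattern almost surely determines it up to sign, for almost every offset.

\section{Conclusions}\label{s6}

Uniqueness does not require a random mask to resolve the object. For almost every admissible position of a coarse plate, the transform of the masked object is almost surely irreducible (Theorem \ref{plate}). The shift and the twin are then removed by a constraint on the object or by a second plate (Theorems \ref{phase}--\ref{two}). The underlying Bertini theorem applies to all coprime entire functions of finite order that satisfy \eqref{big}.

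We have not proved a stability estimate, and we have not treated band-limited speckle. We also do not know whether (A2) alone suffices, that is, whether a plate made of four quadrants is enough.

\appendix
\section{Proof of Theorem \ref{bertini}}

The main case is $d=2$. If the zero curve of $F_t$ splits into two parts, we decompose $\Phi/F_t$ into two partial fractions, one for each part. Both decay rapidly. A maximum principle forces each to vanish on the poles of the other. Their product is then a decaying entire function, which is a contradiction.

The use of residues is in the spirit of Abel's theorem \cite{Gri}. In Lemma \ref{one}, the divergence theorem is used as in work on the length of lemniscates \cite{FN}, and Koebe's theorem as in Smale's mean value inequality \cite{Sma}.

\subsection{Estimates in one variable}

Write $\ID_r=\{|\zeta|<r\}$ and $dA$ for planar measure. We need a standard consequence of Jensen's formula and the Borel--Carath\'eodory inequality. Let $L\ge1$ and let $H$ be holomorphic on $\ID_{10}$, with $|H|\le e^L$ and $\sup_{\ID_1}|H|\ge e^{-L}$. Then
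\begin{equation}\label{fac}
H=e^h\prod_{k=1}^n(\zeta-b_k),\qquad n\le CL,\qquad |h|\le CL\ \text{ on }\ID_5,
\end{equation}
where the $b_k$ are the zeros of $H$ in $\ID_6$. It follows that
\begin{equation}\label{log}
\int_{\ID_2}|H'/H|\,dA\le CL,\qquad \int_{\ID_1}(\log|H|)^2\,dA\le CL^2.
\end{equation}

\begin{lemma}\label{one}
Let $\gamma$ be a compact arc of a circle or a line. Let $P,Q$ be holomorphic and bounded by $1$ on $\ID_{11}$. Suppose $W=P'Q-PQ'$ satisfies $|W(0)|\ge e^{-L}$, with $L\ge1$. Put $\varphi=P/Q$ and $Z_t=\{|\zeta|\le1:\varphi(\zeta)=t\}$. For $\zeta\in Z_t$, let $\rho(\zeta)$ be the smaller of $1$ and the distance to the other solutions of $\varphi=t$. Then $\#Z_t\le CL$ for all $t$, and
\[
\int_\gamma\sum_{Z_t}\frac1{|\varphi'|}\,|dt|\le CL,\qquad
\int_\gamma\Big(\sum_{Z_t}\frac1{\rho|\varphi'|}\Big)^{1/2}|dt|\le CL^2.
\]
The constant $C$ depends only on $\gamma$.
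\end{lemma}

\begin{proof}
A unitary change of $(P,Q)$ preserves $|W|$. So by Cauchy's estimates, \eqref{fac} and \eqref{log} apply, with a multiple of $L$, to $W$ and to every $\alpha P+\beta Q$ with $|\alpha|^2+|\beta|^2=1$. This bounds $\#Z_t$.

The first integral is the length of $\{|\zeta|\le1:\varphi\in\gamma\}$. Compose $\varphi$ with a M\"obius map sending $\gamma$ into the extended real line. The result is $\psi=P_1/Q_1$, with $P_1,Q_1$ linear combinations of $P,Q$, and $\psi'=cW/Q_1^2$. The unit field $\nabla\operatorname{Im}\psi/|\nabla\operatorname{Im}\psi|$ is normal to $\{\operatorname{Im}\psi=0\}$. Its divergence is bounded by $|\nabla\arg\psi'|=|\psi''/\psi'|$. Apply the divergence theorem on $\ID_2\cap\{\operatorname{Im}\psi>0\}$, after removing shrinking discs about the zeros and poles of $\psi'$. The length is at most
\[
4\pi+\int_{\ID_2}\big(|W'/W|+2|Q_1'/Q_1|\big)\,dA\le CL.
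\]

For the second integral, let $0<\eta<1/2$, and let $\ep>0$ be a small constant depending on $\gamma$. By \eqref{fac}, $\varphi$ is $e^h$ times a rational function of degree at most $CL$, with $|h|\le CL$ on $\ID_5$. Replacing $e^h$ by a Taylor polynomial gives a rational function $r$ with
\[
|\varphi/r-1|\le\ep\eta\ \text{ on }\ID_4,\qquad \deg r\le C(L+\log(1/\eta)).
\]
Let $V$ consist of $r(0)$, $r(\infty)$ and the critical values of $r$. The points of $\gamma$ within $\eta$ of $V$ form a set of length at most $C\eta(L+\log(1/\eta))$. We claim that for every other $t\in\gamma$,
\begin{equation}\label{sep}
\rho|\varphi'|\ge\eta/256\quad\text{on }Z_t.
\end{equation}

Let $\zeta_1\in Z_t$ and $t_1=r(\zeta_1)$, so that $|t_1-t|\le C\ep\eta\le\eta/2$. On the disc of radius $\eta/2$ about $t_1$, the function $r$ has a univalent inverse branch $\chi$ with $\chi(t_1)=\zeta_1$, and $\chi$ omits $0$ and $\infty$. Put $b=\eta\chi'(t_1)/2$. By Koebe's theorem the image of $\chi$ contains the disc of radius $|b|/4$ about $\zeta_1$. In particular $|b|\le4$. For $|s|<1$ define
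\[
u(s)=\frac2\eta\big(r(\zeta_1+bs/4)-t_1\big),\qquad v(s)=\frac2\eta\big(\varphi(\zeta_1+bs/4)-t\big).
\]
Then $|u|<1$, $u'(0)=1/4$ and $|u-v|\le C\ep\le1/8$. Hence $|v|<2$, $v(0)=0$ and $|v'(0)|\ge1/8$. By Schwarz's lemma $v$ has no other zero in $|s|<1/16$. So $\rho(\zeta_1)\ge|b|/64$ and $|\varphi'(\zeta_1)|\ge\eta/(4|b|)$, which proves \eqref{sep}.

Integrating the distribution function gives $\int_\gamma\max_{Z_t}(\rho|\varphi'|)^{-1/2}|dt|\le CL$. Together with $\#Z_t\le CL$ this completes the proof.
\end{proof}

\subsection{Two variables}

Let $B$ be the common zero set of $F_0,\dots,F_m$, and put $X_t=\{F_t=0\}\setminus B$.

\begin{proposition}\label{plane}
Let $F_0,\dots,F_m$ be entire functions of finite order on $\IC^2$, not necessarily coprime, that satisfy \eqref{big} with some entire $\Phi\not\equiv0$. Then $X_t$ is connected or empty for almost every $t\in\Gamma$.
\end{proposition}

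\begin{proof}
We may assume $F_j\not\equiv0$ for $j\ge1$. Let $D$ be a greatest common divisor of $F_0,\dots,F_m$, and put $G_j=F_j/D$ and $G_t=F_t/D$. By \eqref{big}, $\Phi/D$ is entire. The common zero set $S$ of the $G_j$ is discrete and does not depend on $t$. Let $Y=\{G_t=0\}$. Since $X_t=(Y\setminus S)\setminus\{D=0\}$, it suffices to show that $Y\setminus S$ is a connected Riemann surface or is empty.

\medskip\noindent\emph{Step 1: generic properties.}
For $j\ge1$ write
\[
F_t=F_j\,(t_j-\varphi_j),\qquad \varphi_j=-(F_t-t_jF_j)/F_j.
\]
The meromorphic function $\varphi_j$ does not depend on $t_j$.

Some ratio $F_i/F_1$ is nonconstant, for otherwise $\Phi/F_1$ would be entire and would tend to zero. Choose affine coordinates $z=(\zeta,w)$ such that $F_1\cdots F_m$ and both partial derivatives of this ratio are nonzero at $0$. For each $j$, some $F_k/F_j$ then has nonzero $\zeta$-derivative at $0$. So $\partial_\zeta\varphi_j(0)$ is a nonzero affine function of $t$. Thus the entire function $W_j=F_j^2\partial_\zeta\varphi_j$ satisfies $W_j(0)\ne0$ for almost every $t$. Everything below also holds with $\zeta$ and $w$ exchanged.

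Almost every $t$ has the following properties.

(a) \emph{$dG_t\ne0$ on $Y\setminus S$.} At a point of $Y\setminus S$ some $G_j$ with $j\ge1$ is nonzero. On $\{G_j\ne0\}$ the function $\varphi_j$ is holomorphic. It has countably many critical values, being constant on each component of its critical set. Almost every $t_j$ avoids them.

(b) \emph{$Y$ meets $\{\Phi F_1\cdots F_m=0\}$ in a discrete set.} Each of the countably many components of the latter curve has a point outside $S$. At that point $G_t$ is a nonzero affine function of $t$.

(c) \emph{$Y$ contains no line $w=\mathrm{const}$.} By (b), $\varphi_1=t_1$ on such a line, so $W_1(0,w)=0$. With the other parameters fixed, this leaves countably many lines and hence countably many $t_1$.

Let $Y_w$ be the set of points of $Y$ with second coordinate $w$. For all but countably many $w$, these points are simple zeros of $F_t(\cdot,w)$ and satisfy $F_j\ne0$ and $\varphi_j=t_j$ for all $j\ge1$. For $z\in Y_w$, let $\rho(z)$ be the smaller of $1$ and the distance to the rest of $Y_w$. The residue of $\Phi/F_t$ in $\zeta$ is
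\[
a(z)=\frac{\Phi(z)}{\partial_\zeta F_t(z)}=-\frac{\Phi(z)}{F_j(z)\,\partial_\zeta\varphi_j(z)}\qquad\text{for every }j\geq1.
\]
Choosing $j$ with $|F_j(z)|$ largest, we obtain from \eqref{big}
\begin{equation}\label{res}
|a(z)|\le C_N\wt z^{-N}\sum_j|\partial_\zeta\varphi_j(z)|^{-1}.
\end{equation}

\medskip\noindent\emph{Step 2: averaging over $t$.}
Let $R$ run over $1,2,4,\dots$. Let $n_R(w)$ be the number of $z\in Y_w$ with $|\zeta|\le R$. Summing over these $z$ and over $j$, put
\[
s_R(w)=\sum\frac1{|\partial_\zeta\varphi_j(z)|}+\Big(\sum\frac1{\rho(z)|\partial_\zeta\varphi_j(z)|}\Big)^{1/2}.
\]
We claim that, for some $M$ and almost every $t$,
\begin{gather}
\sum_RR^{-M}\int_{|w|\le R}(n_R^2+s_R)\,dA<\infty,\label{glob}\\
\int_{|w-w_0|<1}|w-w_0|^{\ep-2}s_R(w)\,dA<\infty
\quad\text{for all $R$, $\ep>0$ and $(\zeta_0,w_0)\in S$.}\label{loc}
\end{gather}

Fix $j$, the parameters other than $t_j$, and a compact arc $\gamma\subset\Gamma_j$. Let $\kappa\ge1$ exceed the orders of all the $F_i$. For $|w|\le R$, apply Lemma \ref{one} to $\varphi_j(R\zeta,w)$, after dividing numerator and denominator by $e^{CR^\kappa}$. We may take
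\[
L=L_R(w)=C'R^\kappa+\big|\log|W_j(0,w)|\big|,
\]
which does not depend on $t_j$. Thus $n_R\le CL_R$, and the contribution of the index $j$ to $s_R(w)$ has integral at most $CRL_R(w)^2$ over $t_j\in\gamma$.

By \eqref{log} applied to $W_j(0,R\,\cdot)$, we have $\int_{|w|\le R}L_R^2\,dA\le CR^{2\kappa+2}$. Also $L_R$ has only isolated logarithmic singularities. Fubini's theorem now gives \eqref{glob} with $M=2\kappa+4$. It gives \eqref{loc} as well, since $S$ is countable and it is enough to treat large $R$ and rational $\ep$.

Fix such a $t$, and define
\[
\alpha_N(w)=\sum_{Y_w}\wt z^N|a(z)|,\qquad
\beta_N(w)=\sum_{Y_w}\wt z^N\frac{|a(z)|}{\rho(z)},\qquad
\nu_N(w)=\sum_{Y_w}\wt z^{-N}.
\]
Group the points $z$ by the least $R\ge\max(|\zeta|,|w|)$. Then \eqref{res} and \eqref{glob} give
\begin{equation}\label{int}
\alpha_N,\ \beta_N^{1/2}\in L^1(\IC)\ \text{ for all }N,\qquad \nu_N\in L^2(\IC)\ \text{ for large }N.
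\end{equation}

\medskip\noindent\emph{Step 3: partial fractions.}
Suppose that $Y\setminus S$ is the disjoint union of two nonempty relatively closed sets $Y^1,Y^2$. The function $A=\Phi/F_t$ is holomorphic off $Y$. By (a) and (b) it has a simple pole along every component of $Y\setminus S$. It is locally integrable on $\IC^2\setminus S$, and there
\[
\sigma:=\partial_{\bar\zeta}A=\pi\int\sum_{z\in Y_w}a(z)\,\delta_z\;dA(w),
\]
where $\delta_z$ is the point mass. There is a similar formula for $\tau:=\partial_{\bar w}A$. By \eqref{int}, both are measures with finite moments of all orders.

Let $\sigma^k,\tau^k$ be their restrictions to $Y^k$, regarded as measures on $\IC^2$. Locally on $\IC^2\setminus S$, the pair $(\sigma^k,\tau^k)$ equals $(\sigma,\tau)$ or $(0,0)$. Hence
\begin{equation}\label{closed}
\partial_{\bar w}\sigma^k=\partial_{\bar\zeta}\tau^k
\end{equation}
on $\IC^2\setminus S$. By \eqref{res} and \eqref{loc}, these measures have mass $O(r^{3/2})$ in the ball of radius $r$ about a point of $S$. Cutoff functions with gradient $O(1/r)$ therefore extend \eqref{closed} to $\IC^2$. Since the masses are finite, \eqref{closed} may be tested against any smooth bounded function with bounded gradient.

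Let $K_1=(\pi\zeta)^{-1}\otimes\delta_0(w)$ and $K_2=\delta_0(\zeta)\otimes(\pi w)^{-1}$. For a test function $\phi$, the function $K_i*\phi$ and its derivatives tend to zero at infinity. So by \eqref{closed}, both $K_1*\sigma^k$ and $K_2*\tau^k$ solve
\[
\partial_{\bar\zeta}u=\sigma^k,\qquad\partial_{\bar w}u=\tau^k.
\]
Their difference is entire, and its convolution with any $\phi$ tends to zero at infinity. Hence the difference vanishes, and we may define
\[
A_k=K_1*\sigma^k=K_2*\tau^k.
\]
The function $A_k$ is holomorphic off $Y^k\cup S$, and $A-A_k$ is holomorphic near $Y^k$. By Hartogs' theorem $G_tA_k$ is entire. Thus $A_k$ is meromorphic on $\IC^2$ and has simple poles along $Y^k$. In particular $A_k\not\equiv0$.

The same argument applies to $(q\sigma^k,q\tau^k)$ for any holomorphic polynomial $q$. Convolution with $K_1$ commutes with multiplication by $w$, and convolution with $K_2$ commutes with multiplication by $\zeta$. Hence $qA_k=K_1*(q\sigma^k)$ for $q=1$, $w^N$ and $\zeta^N$. For almost every $w$ and all $z=(\zeta,w)\notin Y^k$, it follows that
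\begin{equation}\label{pf}
\wt z^N|A_k(z)|\le C_N\sum_{z'=(\zeta',w)\in Y^k}\frac{\wt{z'}^N|a(z')|}{|\zeta-\zeta'|}.
\end{equation}

\medskip\noindent\emph{Step 4: $A_2$ vanishes on $Y^1$.}
If $z\in Y^1$ and $z'\in Y^2$ have the same $w$, then $|\zeta-\zeta'|\ge\rho(z')$. So \eqref{pf} gives
\[
\sum_{z\in Y^1\cap Y_w}|A_2(z)|^{1/4}\le C\,\nu_N(w)\,\beta_{4N}(w)^{1/4}.
\]
For large $N$ this is integrable in $w$, by \eqref{int} and the Cauchy--Schwarz inequality. The same holds with the coordinates exchanged. The area element of a complex curve is $dA(\zeta)+dA(w)$, so
\begin{equation}\label{area}
\int_{Y^1}|A_2|^{1/4}\,d\mathrm{Area}<\infty.
\end{equation}

Next consider a local branch of $\overline{Y^1}$ at a point $(\zeta_0,w_0)\in S$. By (c) it has a parameter $s$ with $w-w_0=s^l$, and $A_2$ is meromorphic in $s$. Choose a small circle $|\zeta-\zeta_0|=r$ on which $G_t(\cdot,w)\ne0$ for all $w$ near $w_0$. For $|\zeta-\zeta_0|<r/2$, Cauchy's formula gives
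\[
A_2(\zeta,w)=\sum_{\substack{z'\in Y^2\cap Y_w\\|\zeta'-\zeta_0|<r}}\frac{a(z')}{\zeta-\zeta'}+O(1).
\]
On the branch we therefore have $|A_2|^{1/2}\le C(1+s_R(w))$ for a fixed large $R$. A pole at $s=0$ would force $s_R(w)\ge c|w-w_0|^{-1/(2l)}$ for almost all $w$ near $w_0$. This contradicts \eqref{loc}.

So $A_2$ lifts to a holomorphic function on the normalization of the closed curve $\overline{Y^1}$, and $v=|A_2|^{1/4}$ is subharmonic there. The normalization maps properly to $\IC^2$, and the mean value inequality gives
\[
\pi r^2v(p)\le\int_{Y^1\cap\{|z-p|<r\}}v\,d\mathrm{Area},\qquad p\in Y^1,\ r>0.
\]
(To see this, put $x=|z-p|^2/r^2$, and let $\phi=x-1-\log x$ for $x\le1$ and $\phi=0$ otherwise. Then $\phi\ge0$. Since $\log x$ is subharmonic, $\Delta\phi\le4r^{-2}1_{\{x<1\}}-4\pi\delta_p$. Now use $\int v\Delta\phi=\int\phi\Delta v\ge0$.)

Letting $r\to\infty$ and using \eqref{area}, we find that $A_2=0$ on $Y^1$. Likewise $A_1=0$ on $Y^2$.

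\medskip\noindent\emph{Step 5: the contradiction.}
Each of $A_1,A_2$ vanishes along the simple poles of the other. So $A_1A_2$ is holomorphic off $S$, hence entire. The integral $\int\wt\zeta^{-3}|\zeta-\zeta'|^{-1}dA(\zeta)$ is bounded uniformly in $\zeta'$. Thus \eqref{pf} with $N=3$ and \eqref{int} show that $A_1,A_2\in L^1(\IC^2)$. The nonnegative subharmonic function $|A_1A_2|^{1/2}$ is then integrable over $\IC^2$, so it vanishes identically. This is impossible, since $A_1$ and $A_2$ are nonzero meromorphic functions.
\end{proof}

\subsection{Completion of the proof}

Let $d\ge2$ and let the $F_j$ be coprime. The argument for (a) shows that, for almost every $t$, we have $dF_t\ne0$ on $X_t$, so $X_t$ is a manifold. Choose a countable dense family of complex affine $2$-planes on which $\Phi\not\equiv0$. By Proposition \ref{plane}, for almost every $t$ each of these planes meets $X_t$ in a connected or empty set.

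Suppose $p$ and $q$ lay in different components of $X_t$. Some plane through $p$ and $q$ is transverse to $X_t$ at both points. All nearby planes then meet both components, and one of them belongs to our family. This is a contradiction, so $X_t$ is connected or empty.

By coprimality $B$ has codimension at least two, so $X_t$ is dense in $\{F_t=0\}$. The divisor of $F_t$ is therefore empty or is one irreducible hypersurface of multiplicity one. \qed

\end{document}
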